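# Policy Learning with New Treatments under Individual Shape Restrictions: An Exponential Lower Bound for Convex Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study minimax regret choice among treatments, some never tested, when a shape restriction holds for every individual. The sharp identified set then depends on the outcome distribution in each experimental arm, and can be much smaller than the set based on means in Higbee (2025). With bounded outcomes and linear utility, the resulting lowest maximum regret is attainable at rate $N^{-1/2}$ under any linear restriction closed under pointwise maxima and minima. For decreasing convex response, I classify all designs that test the lowest treatment. The rate $N^{-1/2}$ holds unless there are at least three arms and some new treatment exceeds the second-lowest arm. In each remaining design there is a linear utility for which, with observed outcomes on a fine grid of spacing $1/M$, coming within a small $\varepsilon$ of the lowest maximum regret takes $e^{\Theta(M)}/\varepsilon^2$ observations. Without the grid, no rule is uniformly consistent. The rate $N^{-1/2}$ returns if the restriction holds with known slack and each outcome density is Lipschitz and bounded away from zero on an interval support.

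## 1 Introduction

Experiments test a few doses or prices, and decision makers often want to choose a different one. Shape restrictions carry information from the tested treatments to the new ones. Higbee (2025) imposes such restrictions on mean response, estimates the mean in each arm, and minimizes maximum regret over the estimated identified set. Without covariates, his rule comes within $O(N^{-1/2})$ of the lowest maximum regret available to someone who knows the means.

This paper asks how far that benchmark can be lowered. The reason for believing a shape restriction often applies to each unit: every plot has diminishing returns to fertilizer, for example. If so, the outcome distributions in the different arms must fit together into admissible individual curves. This can shrink the identified set, and can take the lowest maximum regret from a positive number to zero. The required data are already in the experiment. The question is whether a sample can deliver the improvement.

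For one large class of restrictions it can. Suppose the admissible curves form a polytope closed under pointwise maxima and minima. This covers monotonicity, Lipschitz bounds and decreasing average returns. Rank invariance is then least favorable, and the lower benchmark is attained at rate $N^{-1/2}$ over all outcome distributions on $[0,1]$.

My main result is that this fails for the restriction in Higbee's application, that response is bounded, decreasing and convex. Suppose the lowest treatment is tested. Call a design *hard* if it has at least three arms and some new treatment exceeds the second-lowest arm. Every other design admits the rate $N^{-1/2}$. In every hard design there is a linear utility for which the minimax excess regret, with observed outcomes in $\{0,1/M,\dots,1\}$ and $M$ large, lies between

$$
k\min\{1,e^{kM}N^{-1/2}\}\quad\text{and}\quad K\min\{1,e^{KM}N^{-1/2}\}
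$$

for constants $k,K>0$. Thus a problem with a fixed number of treatments, no covariates and $O(M)$ unknown probabilities needs exponentially many observations. Without the grid, no sample size suffices.

The proof constructs two populations whose arm distributions differ exponentially little. The difference allows a tiny group of individuals to exchange outcomes without violating convexity. Each exchange frees outcome values that allow a larger one, and the amounts grow like the Fibonacci numbers. In the end a fixed fraction of the population is rearranged, which moves the bound on the new treatment by a constant.

### 1.1 Related literature

The decision problem and the excess regret criterion are those of Higbee (2025), who builds on Kitagawa and Tetenov (2018). Manski (2025) studies the choice of untested doses in the population. D'Adamo (2023) and Ben-Michael (2025) obtain faster regret rates under margin conditions, when the identified set is determined by a fixed number of conditional moments. Here it is determined by entire distributions.

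Individual monotonicity and concavity were introduced by Manski (1997). The closest work on identification is Kim (2014), who bounds the distribution of treatment effects by optimal transport under support restrictions. That paper's treatment of convex response conditions on an observed baseline outcome, leaving two distributions to couple. Nutz and Wang (2022) and Côté and Wang (2026) solve transport problems under monotone response. My lower bound needs three distributions. My positive result for lattices adapts the rearrangement arguments of Lorentz (1953) and Tchen (1980) and an observation of Topkis (1978).

Without a support restriction, the value of a multimarginal transport problem with bounded cost is Lipschitz in the marginals (Altschuler and Boix-Adserà, 2021). Constraints can destroy stability, as Brückerhoff and Juillet (2022) show for multivariate martingale transport. Voronin (2025) shows that the value of a linear program with estimated coefficients has no uniformly consistent estimator. On a grid, my constraint matrix is known, so the value is Lipschitz by Hoffman (1952). The issue is the size of the constant.

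Using recurrences to build ill-conditioned zero-one systems is an old idea (see Graham and Sloane, 1984). De Loera and Onn (2006) encode arbitrary linear programs in three-way transportation problems. Here the permitted cells cannot be chosen freely, since they are all the convex triples on an equally spaced grid. The contribution is to obtain exponential amplification from that single inequality on a grid of linear size. I know of no earlier sample complexity bound for this problem.

Section 2 sets up the decision problem and Section 3 defines the estimator. Section 4 states the results, and Section 5 gives a pricing example. Proofs are in the appendices.

## 2 Population decision problem

### 2.1 General framework

The available treatments are $\mathcal D=\{d_1<\dots<d_J\}\subset\mathbb R$. The experiment tests $\mathcal D_0=\{t_1<\dots<t_{J_0}\}\subset\mathcal D$, and the other treatments are *new*. An individual has potential outcomes $\mathbf Y=(Y(d))_{d\in\mathcal D}$. The admissible curves form a nonempty polytope $\mathcal S\subset[0,1]^J$.

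**Assumption 2.1.** $\mathbf Y\in\mathcal S$ almost surely. The data are $N$ independent copies of $(D,Y(D))$, where $D$ is uniform on $\mathcal D_0$ and independent of $\mathbf Y$.

Let $\mathcal P$ be the set of all laws on $\mathcal S$. A population $P\in\mathcal P$ determines the arm distributions $\mu_P=(\mu_t)_{t\in\mathcal D_0}$, and the data identify nothing more. The sharp identified set for mean response is

$$
\mathcal M(\mu)=\{\mathbb E_{P}[\mathbf Y]:P\in\mathcal P,\ \mu_{P}=\mu\}.
$$

Utility is $b(d)y-c(d)$ for known $b$ and $c$. Write $v_m(d)=b(d)m(d)-c(d)$. The maximum regret of treatment $d$ is

$$
\Gamma_d(\mu)=\max_{m\in\mathcal M(\mu)}\ \max_{d'\in\mathcal D}\ \{v_m(d')-v_m(d)\}.
$$

For $\mathcal Q\subset\mathcal P$, the minimax excess regret is

$$
\mathcal E_N(\mathcal Q)=\inf_{\hat d}\ \sup_{P\in\mathcal Q}\Big(\mathbb E_P[\Gamma_{\hat d}(\mu_P)]-\min_d\Gamma_d(\mu_P)\Big),
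$$

where $\hat d$ ranges over all possibly randomized rules. As in Higbee (2025), the expectation is taken after maximizing over the identified set. Covariates are discussed after Theorem 4.1.

Throughout, $k$ and $K$ are positive constants that may change between displays. Unless stated otherwise, they depend only on $(\mathcal D,\mathcal D_0,\mathcal S,b,c)$.

### 2.2 Imposing shape restrictions

Let $F$ select the tested coordinates, and put $\mathcal S_0=F\mathcal S$. Imposing the restriction only on means gives Higbee's set

$$
\{m\in\mathcal S:Fm=\mathbb E_P[F\mathbf Y]\}.
$$

This set contains $\mathcal M(\mu_P)$, because $\mathcal S$ is convex. His guarantee therefore remains valid under Assumption 2.1, but its benchmark may exceed $\min_d\Gamma_d(\mu_P)$.

Call a law on $\mathcal S_0$ with marginals $\mu$ an *admissible coupling* of $\mu$. For $z\in\mathbb R^J$ and $w\in\mathcal S_0$, define

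$$
h_z(w)=\max\{z'y:y\in\mathcal S,\ Fy=w\}.
$$

By linear programming duality, $h_z$ is a minimum of finitely many affine functions, so it is Lipschitz. Choosing first the tested outcomes and then the rest of each curve gives

$$
H_z(\mu):=\max_{m\in\mathcal M(\mu)}z'm=\max\Big\{\int h_z\,d\gamma:\gamma\text{ an admissible coupling of }\mu\Big\}.\tag{1}
$$

Each $\Gamma_d$ is a maximum of finitely many functions $H_z$ plus constants. From now on, $z$ ranges over these finitely many vectors.

**Example 2.2 (Lattice restrictions).** Say that $\mathcal S$ is a *lattice* if it is closed under coordinatewise maxima and minima. This holds whenever its inequalities have the form $\alpha y(d)-\beta y(d')\le r$ with $\alpha,\beta\ge0$.

For instance, let $\mathcal D=\{1,2,4\}$ and $\mathcal D_0=\{1,4\}$, with $y(d)$ nondecreasing and $y(d)/d$ nonincreasing. Suppose $(Y(1),Y(4))$ equals $(0.1,0.4)$ or $(0.5,0.5)$ with equal probability. The means give $m(2)\in[0.3,0.45]$. The arm distributions have only one admissible coupling, and it gives $m(2)=0.35$.

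**Example 2.3 (Convex response).** Let $\mathcal S^{\mathrm{cvx}}$ be the set of nonincreasing convex curves $\mathcal D\to[0,1]$. Replacing $y$ by $1-y$ gives nondecreasing concave response. Whenever I use $\mathcal S^{\mathrm{cvx}}$, I assume $t_1=d_1$. The design $(\mathcal D,\mathcal D_0)$ is *hard* if $J_0\ge3$ and some new treatment exceeds $t_2$. Otherwise it is *easy*.

## 3 Estimation

Measure the distance between arm distributions by

$$
\|\mu-\nu\|=\sum_{t\in\mathcal D_0}\sup_y\big|\mu_t[0,y]-\nu_t[0,y]\big|.
$$

Let $\tilde\mu$ be the empirical arm distributions, defined arbitrarily in an empty arm. Given a class $\mathcal Q$, choose $\hat\mu\in\{\mu_P:P\in\mathcal Q\}$ whose distance to $\tilde\mu$ is within $1/N$ of the infimum. Then choose

$$
\hat d\in\arg\min_d\Gamma_d(\hat\mu).\tag{2}
$$

A measurable choice exists for each class below. The distance is weakly lower semicontinuous, and each set of arm distributions is weakly compact or separable in that distance.

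**Lemma 3.1.** *Suppose $|H_z(\mu)-H_z(\nu)|\le\Lambda\|\mu-\nu\|$ for every $z$ and all $\mu,\nu$ generated by $\mathcal Q$. Then rule (2) has expected excess regret at most $K\Lambda N^{-1/2}$ on $\mathcal Q$.*

*Proof.* The excess regret is at most

$$
2\max_d|\Gamma_d(\hat\mu)-\Gamma_d(\mu)|\le2\Lambda\big(2\|\tilde\mu-\mu\|+1/N\big).
$$

An empirical distribution function based on $n$ draws has uniform error above $u$ with probability at most $2e^{-2nu^2}$ (Massart, 1990). Condition on the arm sizes $N_t$ and use $\mathbb E[1/(N_t+1)]\le J_0/N$. This gives $\mathbb E\|\tilde\mu-\mu\|\le KN^{-1/2}$. ∎

## 4 Regret convergence

Assumption 2.1 is maintained. Let $Q_\mu(u)$ be the vector of $u$-quantiles of the arm distributions.

**Theorem 4.1.** *Suppose that $\mathcal S$ is a lattice, or that $\mathcal S=\mathcal S^{\mathrm{cvx}}$, $t_1=d_1$ and the design is easy. Then for every linear utility,*

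$$
|H_z(\mu)-H_z(\nu)|\le K\int_0^1\|Q_\mu(u)-Q_\nu(u)\|_1\,du\tag{3}
$$

*for all $\mu,\nu$ generated by $\mathcal P$, and $\mathcal E_N(\mathcal P)\le KN^{-1/2}$. In the lattice case, $H_z(\mu)=\int_0^1h_z(Q_\mu(u))\,du$.*

Inequality (3) also extends Higbee's guarantee with covariates. Let $\mu(x)$ be the conditional arm distributions, so that a policy $\pi$ has maximum regret $\mathbb E[\Gamma_{\pi(X)}(\mu(X))]$. Take feasible estimates $\hat\mu(x)$ and minimize the sample analog over a policy class whose treatment sets have VC dimension at most $V$. The excess regret is at most twice a bounded empirical process plus twice the average of the largest score error. Its expectation is therefore $O(\sqrt{V/N}+\varepsilon_N)$, where $\varepsilon_N$ is the expected sample average of the integral in (3) between $\hat\mu(X_i)$ and $\mu(X_i)$.

For the main theorem, let $\mathcal P_M\subset\mathcal P$ contain the populations whose tested outcomes lie in $\{0,1/M,\dots,1\}$. For an integer $s\ge0$, let $\mathcal P^{s,L}$ contain those whose arm distributions have densities on $\mathbb R$ with derivatives of orders $0,\dots,s$ bounded by $L$.

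**Theorem 4.2.** *Let $\mathcal S=\mathcal S^{\mathrm{cvx}}$ and $t_1=d_1$, and let the design be hard. There is a utility function $y-c(d)$, depending only on the design, with the following properties.*

1. *For all sufficiently large $M$ and all $N$,*
$$
k\min\Big\{1,\frac{e^{kM}}{\sqrt N}\Big\}\le\mathcal E_N(\mathcal P_M)\le K\min\Big\{1,\frac{e^{KM}}{\sqrt N}\Big\}.
$$
*In particular, $\mathcal E_N(\mathcal P)\ge k$ for all $N$. The upper bound holds for every polytope, design and linear utility.*

2. *For each $s$ there are $L_s,k_s>0$ such that, for $L\ge L_s$ and $N\ge2$,*
$$
\mathcal E_N(\mathcal P^{s,L})\ge k_s(\log N)^{-s-1}.
$$

3. *If some new treatment lies in $(t_2,t_{J_0})$, then for all $T\ge1$ and all $N$,*
$$
\inf_{\hat d}\sup_{P\in\mathcal P}\Big(\mathbb E_P[\Gamma_{\hat d}(\mu_P)]-T\min_d\Gamma_d(\mu_P)\Big)\ge k/T.
$$

Part 1 gives the sample size $e^{\Theta(M)}/\varepsilon^2$ for all $\varepsilon$ below a constant. Part 2 shows that smooth densities alone do not yield a polynomial rate. Part 3 shows that the benchmark cannot be attained uniformly even up to a constant factor.

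Further assumptions do restore the usual rate. For $\eta\in(0,1]$, let $\mathcal P(\eta,L)$ contain the populations satisfying two conditions:

- The closed sup-norm ball of radius $\eta$ around $F\mathbf Y$ lies in $\mathcal S_0$ almost surely.
- Each arm has a density that vanishes outside an interval and, on that interval, is $L$-Lipschitz with values in $[1/L,L]$.

**Theorem 4.3.** *For every polytope, design and linear utility with $\mathcal P(\eta,L)$ nonempty,*

$$
\mathcal E_N(\mathcal P(\eta,L))\le\frac{K}{\eta\sqrt N},
$$

*where $K$ also depends on $L$.*

I now outline the lower bound. After rescaling, convexity at three tested treatments reads $x_1+x_3\ge x_2$. The first lemma shows that this inequality can amplify an exponentially small change in one marginal.

**Lemma 4.4.** *For every $n\ge10$ there are laws $\gamma^0,\gamma^1$ on*

$$
\big\{x\in\big(\tfrac1{10}\mathbb Z\cap[-10^4n,10^4n]\big)^3:x_1+x_3=x_2\big\}
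$$

*and a point $x^\bullet$ such that:*

1. *Their first and third marginals agree, and their second marginals satisfy $\chi^2(\gamma^1_2,\gamma^0_2)\le K2^{-n}$.*
2. *$\gamma^1(x^\bullet)\ge1/36$.*
3. *Every law with the marginals of $\gamma^0$ that satisfies $x_1+x_3\ge x_2$ almost surely gives $x^\bullet$ probability zero.*

The second lemma turns the mass at $x^\bullet$ into a change in the lower bound for a new treatment.

**Lemma 4.5.** *Fix a hard design and a new treatment $d^*>t_2$. There are constants $\zeta,k_0\in(0,1)$ and $K_0$ such that, for all large $n$, there are $G^0,G^1\in\mathcal P$ with tested outcomes in $[\zeta/2,1]$ and the properties below. Write $[g^-(\delta),g^+(\delta)]$ for the identified set of $m(d^*)-m(t_1)$ under $(1-\delta)G^0+\delta G^1$.*

1. *In each arm, the $\chi^2$ divergence of $G^1$ from $G^0$ is at most $K2^{-n}$.*
2. *For $\delta\in[0,1]$, $|g^+(\delta)-g^+(0)|\le K\delta/n$ and $g^-(\delta)\le g^-(0)-k_0\delta$.*
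3. *If $d^*<t_{J_0}$, then $g^+(0)-g^-(0)\le K/n$.*
4. *The pair can be taken in $\mathcal P_M$ for any $M\ge K_0n$. Alternatively, it can be taken in $\mathcal P^{s,L}$ with $L=K_sn^{s+1}$.*

Appendix A places the cost of $d^*$ so that the two populations call for different decisions, and then applies a two-point testing argument.

## 5 Application to pricing

The experiment analyzed by Higbee (2025) tests the prices $\{0,15,25,35\}$. Its outcome is a purchase indicator, for which convexity is natural only on average. Suppose instead that the outcome is a quantity and each household's demand is decreasing and convex. Add the new price $20$, and let utility be revenue.

Consider two equally common types.

| Price | 0 | 15 | 25 | 35 |
|---|---|---|---|---|
| Type A | 0.30 | 0 | 0 | 0 |
| Type B | 0.80 | 0.50 | 0.30 | 0.20 |
| Mean demand | 0.55 | 0.25 | 0.15 | 0.10 |
| Revenue | 0 | 3.75 | 3.75 | 3.50 |

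Convexity of mean demand gives $m(20)\in[0.175,0.2]$. Revenue at the new price then lies in $[3.5,4]$, and the lowest maximum regret is $0.25$.

The distributions say more. A household demanding $0.3$ at price zero cannot demand $0.5$ at price $15$, so it demands nothing from price $15$ on. This determines the coupling. Type B is collinear at $0$, $15$ and $25$, so it demands $0.4$ at price $20$. Revenue at the new price is exactly $4$, and choosing it has zero regret.

This design is hard, as is Higbee's grid of fifteen prices. By Theorem 4.2, there is a linear utility for which the full gain from the distributions cannot be secured uniformly. If all new prices are below $15$, the design is easy. Appendix B shows that the distributions then add nothing to the means.

## 6 Conclusion

When a shape restriction holds for individuals, outcome distributions can lower the maximum regret of introducing a new treatment. Under lattice restrictions, including decreasing average returns, this costs nothing in the rate of convergence. Under diminishing marginal returns, in hard designs, it can require a sample exponential in the resolution of the outcome. This gives a statistical reason for imposing convexity on means even when it is believed to hold for everyone.

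The lower bounds are worst-case statements for one utility function per design. The constant in the lower exponent is small, and I have not matched it to the upper one. I also leave open whether any uniform rate is attainable over $\mathcal P^{s,L}$.

## Appendix A. Proof of Theorem 4.2

### A.1 Proof of Lemma 4.4

**Tables.** A *table* $(p,p')\to(r,r')$ consists of four entries with $p+p'=r+r'$. Let $f_0=f_1=1$ and $f_i=f_{i-1}+f_{i-2}$. For each stage $i=0,\dots,n$, put

$$
\theta_i=i+\frac{1+(i\bmod4)}5
$$

and take three tables, each of weight $f_i$:

$$
\begin{aligned}
\mathrm A_i&:\ (i,\ \theta_i+6)\to(i+6,\ \theta_i),\\
\mathrm B_i&:\ (i+4,\ \theta_i)\to(i+1,\ \theta_i+3),\\
\mathrm C_i&:\ (i+4,\ \theta_i+3)\to(i+1,\ \theta_i+6).
\end{aligned}
$$

The numbers $\theta_i,\theta_i+3,\theta_i+6$ are not integers. They are distinct across stages, because neither $3$ nor $6$ is a multiple of $4$.

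Add four terminal tables, the first of weight $f_{n+1}$ and the others of weight $f_n$:

$$
\begin{aligned}
\mathrm T_1&:\ (n+1,\ n+5)\to(n+2,\ n+4),\\
\mathrm T_2&:\ (n+2,\ n+6)\to(4-2n,\ 4+4n),\\
\mathrm T_3&:\ (4-2n,\ 4+4n)\to(4-5n,\ 4+7n),\\
\mathrm T_4&:\ (4-5n,\ 4+7n)\to(n+3,\ n+5).
\end{aligned}
$$

**Labels.** Two stage tables have the same *color* if they have the same letter and their stages agree modulo $30$. Each terminal table has its own color. There are at most $94$ colors. Give them distinct offsets $\omega\in\{0,100n,\dots,9300n\}$, with $\omega=0$ for $\mathrm T_3$.

Label the rows and columns of each table as follows, using $i=0$ for terminal tables:

$$
\begin{array}{c|cc}
&p-\omega-i/2&r-\omega-i/2\\\hline
\omega+i/2&p&r\\
\omega+i/2+r'-p&r'&p'
\end{array}
$$

A *cell* is a triple $x=(\text{row label},\text{entry},\text{column label})$ from one table. Every cell satisfies $x_1+x_3=x_2$.

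Row labels are within $10n$ of $\omega$, and column labels are within $10n$ of $-\omega$. In a stage table,

$$
x_1\in\omega+i/2+(-1,3),\qquad x_3\in-\omega+i/2+[0,6].\tag{4}
$$

Each table has two distinct row labels and two distinct column labels. By these bounds, no two tables share a row label or a column label. All cells lie in the set stated in the lemma.

The first row of $\mathrm T_3$ contains the diagonal cell $x^\circ$ and the off-diagonal cell $x^\bullet$, where

$$
x^\circ=(0,\ 4-2n,\ 4-2n),\qquad x^\bullet=(0,\ 4-5n,\ 4-5n).
$$

**The two laws.** In a table of weight $f$, let $\gamma^0$ put mass $(f+f_n/n)/Z$ on each diagonal cell, where $Z$ normalizes total mass to one. The weights sum to at most $14f_n$, and there are at most $4n$ tables. Hence $f_n\le Z\le36f_n$.

To obtain $\gamma^1$, move mass $f/Z$ from each diagonal cell to the other cell in its row. Row and column marginals are unchanged, and $\gamma^1(x^\bullet)=f_n/Z\ge1/36$. This proves claim 2.

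Write $[j]$ for a unit mass at $j$, and put

$$
\sigma_i=[i]-[i+1]-[i+3]+[i+4].
$$

Per unit moved, the three tables of stage $i$ change the entry marginal by

$$
-[i]+2[i+1]-2[i+4]+[i+6]=-\sigma_i+\sigma_{i+1}+\sigma_{i+2}.
$$

Table $\mathrm T_1$ changes it by $-\sigma_{n+1}$. Tables $\mathrm T_2,\mathrm T_3,\mathrm T_4$ together change it by $-\sigma_{n+2}$. The Fibonacci recursion gives

$$
Z(\gamma^1_2-\gamma^0_2)=\sum_{i=0}^nf_i(-\sigma_i+\sigma_{i+1}+\sigma_{i+2})-f_{n+1}\sigma_{n+1}-f_n\sigma_{n+2}=-\sigma_0.
$$

Each of the entries $0,1,3,4$ has mass at least $1/(36n)$ under $\gamma^0$. Let $q=(\sqrt5-1)/2$. Since $f_n\ge q^{1-n}$ and $q^2<1/2$,

$$
\chi^2(\gamma^1_2,\gamma^0_2)\le144n/f_n^2\le K2^{-n}.
$$

This proves claim 1.

**A dual certificate.** Define a positive function $\phi$ on the entries. For integers $0\le j\le n+6$, let $\phi(j)=q^j$. Let

$$
\phi(\theta_i)=q^i,\qquad\phi(\theta_i+3)=\tfrac12(q^i+q^{i+6}),\qquad\phi(\theta_i+6)=q^{i+6}.
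$$

At the four remaining entries, let $\phi=\frac12(q^{n+2}+q^{n+6})$. Every entry $x_2\in[0,n+9]$ satisfies $\phi(x_2)\le q^{x_2-4}$.

For each table, consider $\phi(p)+\phi(p')-\phi(r)-\phi(r')$. This is zero for $\mathrm A_i$, $\mathrm T_2$ and $\mathrm T_3$. For $\mathrm B_i$ and $\mathrm C_i$ it equals

$$
\tfrac12q^i(1-2q+2q^4-q^6)=\tfrac12q^i(1-q)(1-q^3)(1-q-q^2)=0.
$$

For $\mathrm T_1$ and $\mathrm T_4$ it is a positive multiple of $(1-q)(1-q^3)$.

In each table, apply $\phi$ to the entries and add half of this difference to both off-diagonal values. The two diagonals now have equal sums, so the array is a sum of a row term $\psi_1$ and a column term $\psi_3$. Both terms can be chosen to be at least half the smallest value in the array. At stage $i$ they are therefore at least $q^{i+6}/2$.

Put

$$
\Phi(x)=\psi_1(x_1)+\psi_3(x_3)-\phi(x_2).
$$

Then $\Phi=0$ on diagonal cells, $\Phi\ge0$ on all cells, and $\Phi>0$ on the off-diagonal cells of $\mathrm T_4$.

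Now suppose that a row label $x_1$ and a column label $x_3$ from different tables sum to an entry $x_2$. The tables have the same color, since otherwise $|x_1+x_3|\ge80n$. They are thus stage tables, with stages $i$ and $j\ge i+30$ in some order. By (4), $i+14<x_2<n+9$. Hence

$$
\phi(x_2)\le q^{i+10}<q^{i+6}/2,
$$

and $\Phi(x)>0$.

**Proof of claim 3.** Let $\gamma$ have the marginals of $\gamma^0$ and satisfy $x_1+x_3\ge x_2$. The mean of $x_1+x_3-x_2$ depends only on the marginals, so it is zero. Therefore $x_1+x_3=x_2$ almost surely, and so $\Phi\ge0$ almost surely.

The mean of $\Phi$ also depends only on the marginals and is zero. Thus $\gamma$ is supported on cells, and it gives no mass to the off-diagonal cells of $\mathrm T_4$.

The first row of $\mathrm T_4$ then puts all its mass on the entry $4-5n$. Under $\gamma^0$, that row accounts for all the mass of this entry. None is left for $x^\bullet$. ∎

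### A.2 Proof of Lemma 4.5

Choose consecutive tested treatments $\tau_1<\tau_2<\tau_3$ such that either $\tau_2<d^*<\tau_3$ (the *interior case*) or $\tau_3=t_{J_0}<d^*$ (the *exterior case*). Write $\tau_2=\alpha\tau_1+\beta\tau_3$ with $\alpha,\beta>0$ and $\alpha+\beta=1$. Let $w_j$ denote the outcome at $\tau_j$.

**Bounds for one individual.** A vector of tested outcomes lies in $\mathcal S_0$ exactly when it is nonincreasing, convex and $[0,1]$-valued. To extend such a vector, interpolate linearly and continue it as a constant.

The largest admissible value $\overline y(w)$ at $d^*$ is given by this extension, so it is linear in $w$. Let $\underline y(w)$ be the smallest admissible value.

In the interior case, suppose $w$ is constant from $\tau_3$ on. Then $\underline y$ is the larger of $w_3$ and the linear extrapolation from $\tau_1,\tau_2$. Both are lower bounds, and their maximum defines an admissible continuation after $\tau_2$. Thus, with $\kappa_1=(\tau_3-d^*)/(\tau_3-\tau_2)$ and $\kappa_2=(1-\kappa_1)/\beta$,

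$$
\overline y-\underline y=\min\{\kappa_1(w_2-w_3),\ \kappa_2(\alpha w_1+\beta w_3-w_2)\}.\tag{5}
$$

In the exterior case, with $\kappa=(d^*-\tau_3)/(\tau_3-\tau_2)$, the same reasoning gives

$$
\underline y=\max\{0,\ w_3-\kappa(w_2-w_3)\}.\tag{6}
$$

**Placing the tables.** Let $\zeta$ be a small constant, let $\epsilon_0$ be a sufficiently small multiple of $\zeta$, and put $\epsilon=\epsilon_0/n$. Set $\bar w_3=\zeta$.

- In the interior case, set $\bar w_2=\zeta+\epsilon$.
- In the exterior case, define $\bar w_2$ by $\zeta-\kappa(\bar w_2-\zeta)=\kappa'\epsilon_0$, where $\kappa'=\min\{1,\kappa\}$.

In both cases $\bar w_2-\bar w_3\ge\epsilon$. Define $\bar w_1$ by $\alpha\bar w_1+\beta\bar w_3=\bar w_2$.

To each row label $x_1$, entry $x_2$ and column label $x_3$, attach an interval of radius $\epsilon/100$. The respective centers are

$$
\bar w_1+\frac\epsilon\alpha\Big(x_1+n\mathbf 1\{x_1=0\}+\frac1{20}\Big),\qquad
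\bar w_2+\epsilon(x_2-x_2^\circ),\qquad
\bar w_3+\frac\epsilon\beta(x_3-x_3^\circ).
$$

Every nonzero row label is at least $9n$, and all labels and entries lie in $\frac1{10}\mathbb Z$. Hence the intervals within each coordinate are disjoint. They all lie in $[\zeta/2,K\zeta]$, with $K$ independent of $\zeta$.

For outcomes in the intervals of any $x_1,x_2,x_3$,

$$
\frac{\alpha w_1+\beta w_3-w_2}\epsilon\in x_1+x_3-x_2+n\mathbf 1\{x_1=0\}+[0.03,0.07].\tag{7}
$$

So every cell gives a convex triple.

Conversely, a convex triple has $x_1+x_3\ge x_2$. If $x_1\ne0$, this follows from (7) and the spacing $1/10$. If $x_1=0$, then (7) gives $x_2\le x_3+n$. But no entry lies in $(x_3,x_3+n]$, because $x_3$ equals $4-2n$, equals $4-5n$, or is at most $-90n$.

For a cell, we also have

$$
\Big|(w_2-w_3)-(\bar w_2-\bar w_3)-\epsilon\Big(x_1+\frac\alpha\beta(x_3^\circ-x_3)\Big)\Big|\le\frac\epsilon{50}.\tag{8}
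$$

Since $x_1\ge0$ and $x_3\le x_3^\circ$, it follows that $w_2>w_3$.

**The remaining arms.** At tested treatments above $\tau_3$, let the outcome equal $w_3$. At a tested $t<\tau_1$, use an interval of radius $\epsilon/100$ centered at $K_1\zeta(\tau_1-t)^2$.

The resulting vector differs from $K_1\zeta(\tau_1-t)_+^2$ by at most $K\zeta$ in each coordinate. For large $K_1$, it is therefore convex at every interior tested point up to $\tau_1$. It is convex at the later points by (7) and (8). It is nonincreasing because it is convex, $w_2>w_3$, and it is constant from $\tau_3$ on. Finally, take $\zeta$ small enough that all values are below one.

**The populations.** Fix a distribution on each interval. To generate $G^j$, draw a cell from $\gamma^j$, draw outcomes independently from the corresponding intervals, copy $w_3$ to the later arms, and extend the curve to $\mathcal D$.

Only arm $\tau_2$ differs between $G^0$ and $G^1$, and claim 1 follows from Lemma 4.4.

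If $M\ge50n/\epsilon_0$, every interval contains a grid point, and we may use point masses. Alternatively, we may use translates of one smooth density rescaled to radius $\epsilon/100$. Its derivatives up to order $s$ are at most $K_sn^{s+1}$. This proves claim 4.

**The identified sets.** Since $\overline y$ is linear, $g^+$ is affine in $\delta$. By claim 1 its slope is $O(2^{-n/2})$. Mixing admissible couplings shows that $g^-$ is convex. It therefore suffices to compare $g^-(0)$ with $g^-(1)$.

Take any admissible coupling of the arms of $G^0$. Its outcomes from $\tau_3$ on are ordered and identically distributed, so they are equal almost surely. Reading off the labels gives a law with the marginals of $\gamma^0$ and with $x_1+x_3\ge x_2$. By the proof of Lemma 4.4, this law is supported on cells other than $x^\bullet$. In particular, it gives $x^\circ$ mass $\gamma^0(x^\circ)$.

*Interior case.* The width (5) is $O(\epsilon)$ at $x^\circ$, by (8). It is $O(\epsilon)$ at every cell with $x_1\ne0$, by (7). This proves claim 3.

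At $x^\bullet$, the width is at least $\epsilon_0\min\{3\kappa_1\alpha/\beta,\kappa_2\}$. Since $\gamma^1(x^\bullet)\ge1/36$, the width $g^+(1)-g^-(1)$ is bounded below by a positive constant. Hence $g^-(1)\le g^-(0)-k_0$ for large $n$.

*Exterior case.* At $x^\circ$, (6) equals $\kappa'\epsilon_0+O(\epsilon)$. Every other cell has $x_1\ge9n$ or $x_3\le x_3^\circ-3n$. At such a cell, (8) and the definition of $w_3$ give

$$
w_3-\kappa(w_2-w_3)\le\kappa'\epsilon_0-3\kappa'\epsilon_0+O(\epsilon),
$$

so $\underline y=0$ for large $n$. Since $\gamma^0(x^\circ)-\gamma^1(x^\circ)\ge1/36$,

$$
g^-(0)-g^-(1)\ge\kappa'\epsilon_0/36-O(1/n).
$$

This proves claim 2 in both cases. ∎

### A.3 The lower bounds

Choose a new treatment $d^*>t_2$, below $t_{J_0}$ if possible. Set $c(d^*)=0$, $c(t_1)=\zeta/16$, and $c(d)=3$ otherwise. Then $\Gamma_{d^*}\le1$. Treatments other than $t_1$ and $d^*$ are never best and have regret at least $2$.

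Let $[\Delta^-,\Delta^+]$ be the identified set of $v_m(d^*)-v_m(t_1)$. Then

$$
\Gamma_{t_1}=\max\{\Delta^+,0\},\qquad\Gamma_{d^*}=\max\{-\Delta^-,0\}.
$$

The difference $\Gamma_{t_1}-\Gamma_{d^*}$ has the sign of the midpoint of this set, and is at least as large in absolute value.

**A background population.** For $\xi\in[0,\zeta/8]$, let $B_\xi$ have $Y(t_1)=U+\Xi$ and $Y(t)=U$ at all other tested treatments. Here $U\in[0,\zeta/8]$, $\Xi\in[0,\zeta/4]$ and $\mathbb E\Xi=\xi$.

On a fine grid, take $U=0$ and put $\Xi$ on the grid points adjacent to $\xi$. For smooth densities, give $U$ a fixed smooth density and take $\Xi=\xi$.

For $0<\lambda\le\lambda_0:=\zeta/100$, define

$$
P^\delta=(1-\lambda)B_\xi+\lambda\big((1-\delta)G^0+\delta G^1\big).
$$

In any admissible coupling of its arms, the events $\{Y(t)<\zeta/2\}$ are nested and all have probability $1-\lambda$. They therefore coincide almost surely, and the coupling splits into admissible couplings of the two components.

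In the background component, the tested outcomes from $t_2$ on are ordered and identically distributed, so they are equal. Since $J_0\ge3$, monotonicity and convexity force $Y(d^*)$ to share their value. Hence

$$
\Delta^\pm(P^\delta)=\zeta/16-(1-\lambda)\xi+\lambda g^\pm(\delta).\tag{9}
$$

As $\xi$ varies, $\zeta/16-(1-\lambda)\xi$ covers $[-2\lambda,2\lambda]$. We can thus place either the midpoint or the upper endpoint under $P^0$ anywhere in $[0,\lambda]$.

One observation under $P^\delta$ has $\chi^2$ divergence at most $K\delta^22^{-n}$ from one under $P^0$. Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over observations. By Pinsker's inequality, the total variation distance between the two samples satisfies

$$
\mathrm{TV}\le K\delta\,2^{-n/2}\sqrt N.\tag{10}
$$

**Parts 1 and 2.** For large $n$, (9) and Lemma 4.5 show that the midpoint under $P^\delta$ is at least $k_0\lambda\delta/4$ below the midpoint under $P^0$. Choose $\xi$ to put the latter at $k_0\lambda\delta/8$.

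Under $P^0$, every choice other than $d^*$ then has excess regret at least $k_0\lambda\delta/8$. Under $P^\delta$, the choice $d^*$ has at least that excess regret. The probabilities of these two errors sum to at least $1-\mathrm{TV}$. If $\mathrm{TV}\le1/2$, every rule therefore has expected excess regret at least

$$
k_0\lambda\delta/32\tag{11}
$$

under one of the two populations.

For part 1, take

$$
\lambda=\lambda_0,\qquad n=\lfloor M/K_0\rfloor,\qquad\delta=\min\{1,k2^{n/2}/\sqrt N\},
$$

with $k$ small enough for (10) to be at most $1/2$. Both populations lie in $\mathcal P_M$, and (11) is the claimed bound. Letting $M\to\infty$ gives $\mathcal E_N(\mathcal P)\ge k$.

For part 2, use the smooth construction with

$$
\delta=1,\qquad n=\lceil\log_2N+K\rceil,\qquad\lambda=\lambda_0n^{-s-1},
$$

with $K$ large. The derivatives of the arm densities up to order $s$ are bounded by a constant $L_s$ that does not depend on $N$. Again (11) gives the claim.

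**Part 3.** Fix $N$ and $T$. Take $\delta=1$ and $\lambda=\lambda_0$, and let $n\to\infty$, so that $\mathrm{TV}\to0$. Choose $\xi$ so that

$$
\Delta^+(P^0)=a:=\frac{k_0\lambda_0}{8T}.
$$

By claim 3 of Lemma 4.5, $\Delta^-(P^0)>0$ for large $n$. Under $P^0$, the choice $d^*$ thus has zero maximum regret, and every other choice has maximum regret at least $a$. Under $P^1$, we have $\Gamma_{t_1}=a+o(1)$ and $\Gamma_{d^*}\ge k_0\lambda_0-a\ge7Ta$.

If a rule picks $d^*$ with probability at most $1/2$ under $P^0$, the expression in part 3 is at least $a/2$ there. Otherwise, under $P^1$ it is at least

$$
(\tfrac12-o(1))\,7Ta-T(a+o(1)),
$$

which exceeds $a/2$ for large $n$. ∎

### A.4 The upper bound

On $\mathcal P_M$, (1) is the linear program

$$
\max\{h'\gamma:A\gamma=\mu,\ \gamma\ge0\},
$$

with one variable for each grid point of $\mathcal S_0$. The zero-one matrix $A$ has $R=J_0(M+1)$ rows and $J_0$ ones in each column.

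Delete redundant rows. At any feasible $\mu$ there is an optimal dual solution $\psi=(A_B')^{-1}h_B$, for some nonsingular basis matrix $A_B$. The determinant of $A_B$ is a nonzero integer. By Hadamard's inequality, its cofactors are at most $J_0^{R/2}$ in absolute value. Hence $\|\psi\|_\infty\le KRJ_0^{R/2}$.

The same $\psi$ is dual feasible at any other feasible $\nu$. Therefore

$$
H_z(\nu)-H_z(\mu)\le\psi'(\nu-\mu)\le2(M+1)\|\psi\|_\infty\|\mu-\nu\|\le e^{KM}\|\mu-\nu\|.
$$

Exchange $\mu$ and $\nu$ and apply Lemma 3.1. Since regret is also bounded by a constant, the upper bound follows. ∎

## Appendix B. Proofs of the $N^{-1/2}$ bounds

### B.1 Proof of Theorem 4.1

**Rearrangement.** Suppose first that $\mathcal S_0$ is a lattice and that $h_z$ is supermodular:

$$
h_z(w\vee w')+h_z(w\wedge w')\ge h_z(w)+h_z(w').
$$

Draw $n$ independent points from any admissible coupling $\gamma$ of $\mu$. Replacing two adjacent points by their coordinatewise minimum and maximum preserves the empirical marginals. It keeps both points in $\mathcal S_0$ and does not lower the sum of $h_z$. After $n$ passes through the list, every coordinate is sorted.

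As $n\to\infty$, with probability one the empirical quantile functions converge almost everywhere to $Q_\mu$. Since $\mathcal S_0$ is compact and $h_z$ is continuous, $Q_\mu(u)\in\mathcal S_0$ for almost every $u$, and

$$
\int h_z\,d\gamma\le\int_0^1h_z(Q_\mu(u))\,du.
$$

The law of $Q_\mu(u)$ for uniform $u$ is itself an admissible coupling, so the right side equals $H_z(\mu)$. Inequality (3) follows because $h_z$ is Lipschitz.

**Lattices.** If $\mathcal S$ is a lattice, so is $\mathcal S_0$. Let $y$ and $\tilde y$ attain $h_z(w)$ and $h_z(w')$. The identity

$$
z'y+z'\tilde y=z'(y\vee\tilde y)+z'(y\wedge\tilde y)
$$

shows that $h_z$ is supermodular.

**Convex response with $J_0\le2$.** If $J_0=1$, both conditions of the rearrangement argument hold trivially.

If $J_0=2$, then $\mathcal S_0=\{1\ge w_1\ge w_2\ge0\}$ is a lattice. Because $t_1=d_1$, the constraints $y\le1$ are redundant given $w$. So $h_z$ is positively homogeneous, as well as concave and piecewise linear. It is therefore a linear function minus a sum of terms $a_j(w_2-r_jw_1)_+$ with $a_j,r_j\ge0$. Such a function is supermodular.

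**Convex response with $J_0\ge3$ and all new treatments below $t_2$.** For $w\in\mathcal S_0$, let $\ell_w$ be the line through $(t_2,w_2)$ and $(t_3,w_3)$. A curve $y$ with $Fy=w$ is admissible exactly when $y-\ell_w$ is convex and nonincreasing on $\mathcal D\cap[t_1,t_2]$.

This difference starts at $w_1-\ell_w(t_1)\ge0$ and ends at zero. The set of such differences is $w_1-\ell_w(t_1)$ times a fixed polytope. Hence $h_z$ is linear, $H_z$ depends only on the arm means, and (3) holds.

Finally, the integral in (3) is the sum of the $L^1$ distances between the arm distribution functions. For outcomes in $[0,1]$ it is at most $\|\mu-\nu\|$, so Lemma 3.1 completes the proof. ∎

### B.2 Proof of Theorem 4.3

Constants here may depend on $L$. Fix $w^\circ$ and $r>0$, depending only on $\mathcal S_0$, such that the closed sup-norm ball of radius $r$ around $w^\circ$ lies in $\mathcal S_0$.

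Let $\mu,\nu$ be generated by $\mathcal P(\eta,L)$, and put $\epsilon=\|\mu-\nu\|$. By symmetry and Lemma 3.1, it suffices to prove

$$
H_z(\nu)\ge H_z(\mu)-K\epsilon/\eta.
$$

Since $H_z$ is bounded, we may assume $0<\epsilon\le k\eta$ for a small $k$.

**Quantiles.** Suppose a law has density at least $1/L$ on its support interval $I$, and a second distribution function is uniformly within $\epsilon'$ of its own. If the second law's $u$-quantile lies in $I$, then the first distribution function at that point is within $\epsilon'$ of $u$. The two $u$-quantiles therefore differ by at most $L\epsilon'$.

For $\mu_t$ and $\nu_t$, at least one of the two $u$-quantiles lies in the other law's support. Otherwise their distribution functions would differ somewhere by at least $\max\{u,1-u\}\ge1/2$. Thus their quantile functions differ by at most $L\epsilon$.

**Moving the optimal coupling.** Let $W$ have a law attaining (1) at $\mu$. Apply the increasing transport from $\mu_t$ to $\nu_t$ in each coordinate. The result $W'$ has marginals $\nu$, and $\|W'-W\|_\infty\le L\epsilon$.

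Put $a=L\epsilon/r$ and

$$
W''=(1-a)W'+aw^\circ=(1-a)W+a\Big(w^\circ+\frac{1-a}{a}(W'-W)\Big).
$$

Then $W''\in\mathcal S_0$ and $\mathbb Eh_z(W'')\ge H_z(\mu)-K\epsilon$.

Let $p_t$ be the density of $\nu_t$, and let $\bar p_t$ be the density of $W''_t$. These differ by an affine change of variable within $O(\epsilon)$ of the identity. Since $p_t$ is bounded and Lipschitz on its support interval, $\int|p_t-\bar p_t|\le K\epsilon$.

Multiply the law of $W''$ by

$$
\min_t\min\{1,\ p_t(w_t)/\bar p_t(w_t)\}.
$$

This gives a measure $\tilde\gamma$ on $\mathcal S_0$ with marginals $\tilde\nu_t\le\nu_t$ and mass at least $1-K_1\epsilon$.

**Filling the remainder.** Put $\theta=K_1L\epsilon/\eta<1$. The measures

$$
\nu_t-(1-\theta)\tilde\nu_t=\theta\nu_t+(1-\theta)(\nu_t-\tilde\nu_t)
$$

have a common mass $\theta^*\in[\theta,\theta+K_1\epsilon]$. Normalize them to laws $\nu_t^*$. Each $\nu_t^*$ lives on the support of $\nu_t$, and its distribution function is within $K_1\epsilon/\theta=\eta/L$ of that of $\nu_t$. Their quantiles therefore differ by at most $\eta$.

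Take the population in $\mathcal P(\eta,L)$ that generates $\nu$, and apply the increasing transport from $\nu_t$ to $\nu_t^*$ in each tested coordinate. Each coordinate moves by at most $\eta$, so the resulting law $\gamma^*$ is supported on $\mathcal S_0$.

Then $(1-\theta)\tilde\gamma+\theta^*\gamma^*$ is an admissible coupling of $\nu$. It is within $\theta^*$ of the law of $W''$ in total variation. Hence

$$
H_z(\nu)\ge\mathbb Eh_z(W'')-2\theta^*\sup|h_z|\ge H_z(\mu)-K\epsilon/\eta.\qquad∎
$$
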